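# A Short Proof of the Belief-Threshold Theorem for Bayesian Pricing in a Queue

Claude

*Autonomous unpublished manuscript*

Afèche and Ata (2013) study an observable $M/M/1$ queue whose provider does not know the fraction of patient customers and has a two-point prior on it. Their main theorem concerns a system that holds at most two customers, when the pessimistic scenario calls for a low price and the optimistic one for a high price. It states that the high price is optimal above a belief threshold that lies strictly between zero and one, and the low price below it. We prove this theorem by dividing the Bellman equation by the belief. The transition probabilities become constants, and the threshold is the zero of a strictly increasing function. No convexity is needed. We also give short proofs of their incomplete learning formula for this system and of their nested threshold theorem for an unlimited buffer with known demand. The latter proof removes their parameter restriction.

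*Key words:* Bayesian learning; change of measure; dynamic pricing; queueing; threshold policy

## 1. Introduction

A provider who learns about demand from her own sales must decide when an informative price is no longer worth its cost. Afèche and Ata (2013), henceforth AA, answer this question for a queue with room for two customers. Only the high price is informative, and the provider should charge it until her belief in the optimistic scenario falls to a strictly positive threshold. This is their Proposition 3, which rests on the properties of the value function in their Proposition 2. We ask two questions. First, how little is needed to prove this theorem? Second, does their companion theorem for an unlimited buffer with known demand need the parameter restriction under which they prove it?

For the first question, one substitution suffices. The belief enters the Bellman equation through the reward, the probability of a sale, and the posteriors. If the gain over low pricing is measured *per unit of belief*, then Bayes' rule cancels the belief from the probability of a sale. Every remaining term increases with the belief, and the reward term tends to $-\infty$ as the belief vanishes. The threshold, its strict positivity, and the continuity and monotonicity of the value function all follow from this observation.

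For the second question, we show that the restriction can be dropped. Our propositions are numbered like their counterparts in AA, and the appendix proves them without using any result of that paper.

## 2. Literature Review

The model is due to AA, who build on Naor (1969) and Chen and Frank (2001). Propositions 1–3 and 6 below are their results, apart from two small additions marked in Proposition 3. Propositions 4 and 5 are theirs under an extra hypothesis. AA give their proofs in an online supplement that we have not seen. We therefore compare our argument with the shortest earlier method we know, described next.

*Belief thresholds.* Stopping rules for one-armed bandits go back to Bradt et al. (1956), and incomplete learning in pricing to Rothschild (1974). Rosenberg et al. (2009) and Cohen and Solan (2013) study cutoffs for an arm with two possible types. The classical route to a threshold is convexity of the value in the belief (Arrow et al. 1949). It remains in use, together with likelihood ratio monotonicity (see Lovejoy 1987, Krishna et al. 2026).

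In the present problem, that route first establishes the existence and continuity of the value function, then its convexity, and then its values at the two endpoints. It still needs a separate estimate near zero, because a convex value function could touch the low-price value at zero only. Our proof needs the contraction argument alone. The endpoint values are consequences rather than inputs, and positivity of the threshold needs no estimate.

*Changes of measure.* Dividing by the belief amounts to computing expectations under the optimistic scenario. This device is known in optimal stopping with an unknown state (see Klein 2009, Ekström and Wang 2022). Our contribution is to observe that it reduces the theorem of AA to the monotonicity of one function. In §6 we use the likelihood ratio argument of Wald (1947).

*Pricing by queue length.* Monotone policies are commonly derived from concavity of the value function, as in Bergquist and Elmachtoub (2023). AA point out that concavity fails in their model. Chen et al. (2026) study regret for learning within a given class of queue length threshold policies, whereas our concern is the optimality of such a policy.

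## 3. Model

Customers arrive at rate $\lambda$ to a first-in-first-out $M/M/1$ queue with service rate $\mu$. Each values service at $R$. A fraction $q\in(0,1)$ is patient, with delay cost rate $c_L$. The others are impatient, with rate $c_H$, where $0<c_L<c_H<R\mu$.

A customer who finds $n$ others in the system pays at most $P_H(n):=R-nc_L/\mu$ if patient and $P_L(n):=R-nc_H/\mu$ if impatient. The provider charges $R$ when $n=0$. Otherwise she prices low at $P_L(n)$, prices high at $P_H(n)$, or rejects. She observes sales and lost sales, but not types, and maximizes expected revenue discounted at rate $\beta>0$.

When $q$ is unknown, it equals $q_o$ with probability $\alpha$ and $q_p$ otherwise, where $0<q_p<q_o<1$. The high price then sells with probability $q(\alpha):=\alpha q_o+(1-\alpha)q_p$. The posteriors $\bar\alpha$ after a sale and $\underline\alpha$ after a lost sale are given by Bayes' rule:

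$$q(\alpha)\,\bar\alpha=\alpha q_o,\qquad (1-q(\alpha))\,\underline\alpha=\alpha(1-q_o).\tag{1}$$

Both are continuous and increasing in $\alpha$, and $\underline\alpha<\alpha<\bar\alpha$ on $(0,1)$. The other two actions leave the belief unchanged.

Like AA, we start from the standard fact that the value of a discounted problem with bounded rewards and finitely many actions solves its Bellman equation, and that a stationary policy attaining the maximum is optimal (see Bertsekas 1995).

## 4. The Small Buffer System

Suppose that arrivals are turned away at $n=2$, so that the only decision is at $n=1$. Write $P_L:=P_L(1)$ and $P_H:=P_H(1)$, and let $v_n(\alpha)$ be the optimal value. The Bellman equations are $(\beta+\lambda)v_0=\lambda(R+v_1)$, $(\beta+\mu)v_2=\mu v_1$, and

$$(\beta+\lambda+\mu)v_1(\alpha)=\mu v_0(\alpha)+\lambda\max\bigl\{P_L+v_2(\alpha),\ q(\alpha)[P_H+v_2(\bar\alpha)]+(1-q(\alpha))v_1(\underline\alpha),\ v_1(\alpha)\bigr\}.$$

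The three entries correspond to pricing low, pricing high, and rejecting. Define

$$a:=\frac{\mu}{\beta+\mu}<1,\qquad b:=\frac{\mu R}{\beta+\lambda},\qquad \delta:=\frac{\lambda}{\beta+\lambda+\mu\beta/(\beta+\lambda)}<1.$$

Eliminating $v_0$ and $v_2$ leaves one equation for $J:=v_1$:

$$J(\alpha)=\delta b+\delta\max\bigl\{P_L+aJ(\alpha),\ q(\alpha)[P_H+aJ(\bar\alpha)]+(1-q(\alpha))J(\underline\alpha),\ J(\alpha)\bigr\}.\tag{2}$$

### 4.1. Pricing When the Scenario Is Known

For known $q$, always pricing low and always pricing high have the respective values

$$v^l=\frac{\delta(b+P_L)}{1-\delta a},\qquad v^h(q)=\frac{\delta b+\delta qP_H}{1-\delta+\delta q(1-a)}.\tag{3}$$

Always rejecting has value $v^h(0)$. Let $\kappa:=(1-a)v^l$ be the cost of filling the buffer under low pricing, and set

$$\eta:=\frac{\lambda\mu}{(\beta+\lambda+\mu)(\beta+\mu)},\qquad R_H:=\frac{c_H/\mu}{1-\eta}.$$

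**Proposition 1.** *If $R>R_H$, then $\kappa<P_L$. Hence $C:=\delta(P_H-\kappa)>0$ and $\underline q:=(P_L-\kappa)/(P_H-\kappa)\in(0,1)$. Moreover,*

$$v^h(q)-v^l=\frac{C(q-\underline q)}{1-\delta+\delta q(1-a)},\qquad 0\le q\le1.\tag{4}$$

Thus $\underline q$ is the fraction at which the optimal price switches from low to high, as in AA. The two scenarios call for different prices when

$$R>R_H\quad\text{and}\quad q_p<\underline q<q_o.\tag{5}$$

This is the hypothesis of their theorem.

### 4.2. Pricing When the Scenario Is Unknown

Proposition 2 describes the value function, and Proposition 3 is the main theorem.

**Proposition 2.** *Assume (5). Equation (2) has a unique bounded solution $J$. It is continuous and nondecreasing, with $J(0)=v^l$, $J(1)=v^h(q_o)$, and $J\le P_H(\beta+\mu)/\beta$.*

**Proposition 3.** *Assume (5), and let $\alpha^*:=\sup\{\alpha\in[0,1]:J(\alpha)=v^l\}$. Then $0<\alpha^*<1$, and the following policy is optimal:*

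$$p^*(\alpha)=\begin{cases}P_H&\text{if }\alpha>\alpha^*,\\ P_L&\text{if }\alpha\le\alpha^*.\end{cases}$$

*In addition, the optimal action is unique for $\alpha\ne\alpha^*$, and $q(\alpha^*)<\underline q$.*

The last inequality says that the provider keeps experimenting at some beliefs where the expected fraction of patient customers would not justify the high price.

The proof looks for a solution of the form $J(\alpha)=v^l+C\alpha u(\alpha)$. By (1), this leads to

$$u(\alpha)=\max\Bigl\{0,\ (q_o-q_p)-\frac{\underline q-q_p}{\alpha}+\delta\bigl[a\,q_o\,u(\bar\alpha)+(1-q_o)\,u(\underline\alpha)\bigr]\Bigr\}.\tag{6}$$

In (6), the provider acts as if the scenario were optimistic, but pays a fee $(\underline q-q_p)/\alpha$ for each trial of the high price. The fee grows without bound as her confidence falls, so she stops at a positive belief.

## 5. The General Buffer System with Known Scenario

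Now remove the buffer limit and let $q$ be known. Let $v_n$ be the optimal value, and put $\Delta_n:=v_{n+1}-v_n$. The Bellman equations are $\beta v_0=\lambda(R+\Delta_0)$ and

$$\beta v_n+\mu\Delta_{n-1}=\lambda\max\{P_L(n)+\Delta_n,\ q[P_H(n)+\Delta_n],\ 0\},\qquad n\ge1.\tag{7}$$

Following AA, define $f(n):=[qP_H(n)-P_L(n)]/(1-q)$, $\bar n:=\lceil R\mu/c_L\rceil$, and

$$n_h:=\inf\{n\ge1:\Delta_n\le f(n)\},\qquad n_r:=\inf\{n\ge n_h:\Delta_n+P_H(n)\le0\}.$$

**Proposition 4.** *For all parameters allowed in §3, $\Delta_n\le0$ and $\Delta_n-f(n)$ is strictly decreasing in $n\ge0$.*

**Proposition 5.** *For all parameters allowed in §3, $0<n_h\le n_r\le\bar n$. It is optimal to price low for $n<n_h$, to price high for $n_h\le n<n_r$, and to reject for $n\ge n_r$.*

AA obtain the monotonicity and the policy under their condition (27),

$$\frac{1-q}{q}\cdot\frac{\lambda-\beta}{\beta}\le\frac{c_H-c_L}{c_H},$$

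and report numerical evidence that it is unnecessary. Propositions 4 and 5 confirm this. For the parameters of their Figure 2, the condition requires $q\ge18/19$.

## 6. Price Convergence in the Small Buffer System

Assume (5) and $\alpha^*<\alpha<1$. Let $T$ be the time at which the belief first falls to $\alpha^*$ or below. After $T$, the provider prices low forever.

Consider the $k$th customer who arrives at $n=1$. Let $X_k=1$ if this customer is patient and $X_k=-1$ otherwise. Define

$$\gamma:=\frac12\log\frac{q_o(1-q_p)}{q_p(1-q_o)},\qquad d:=\frac1{2\gamma}\log\frac{q_p(1-q_p)}{q_o(1-q_o)},\qquad L:=\frac1\gamma\log\frac{\alpha(1-\alpha^*)}{\alpha^*(1-\alpha)}.$$

Let $S_k:=\sum_{i\le k}(X_i-d)$ and $K:=\inf\{k:S_k\le-L\}$. Subscripts $o$ and $p$ indicate the true scenario. Let $r_o$ be the smallest root of $\mathbb E_o[e^{rS_1}]=1$.

**Proposition 6.** *Assume (5) and $\alpha^*<\alpha<1$. Then $\mathbb P_p(T<\infty)=1$, $r_o=-\gamma<0$, and*

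$$\mathbb P_o(T<\infty)=\frac1{\mathbb E_o[e^{r_oS_K}\mid K<\infty]},\qquad e^{r_o(L+1+d)}\le\mathbb P_o(T<\infty)\le e^{r_oL}<1.$$

The provider therefore settles on the correct price almost surely in the pessimistic scenario. In the optimistic scenario, she settles on the wrong price with positive probability.

## 7. Concluding Remarks

In the small buffer system, the belief threshold is the zero of one increasing function, which is obtained by measuring the gain from high pricing per unit of belief. In the general buffer system with known scenario, the nested threshold policy is optimal without the parameter restriction of AA.

We do not prove the observations that AA draw from their numerical study, including the zone structure for a general buffer with unknown scenario. Our substitution uses the fact that low pricing ends all learning, so that its value is a constant. With a longer buffer, learning can continue at other queue lengths, and a further idea would be needed.

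## Appendix. Proofs

Write $z^+:=\max\{z,0\}$.

**Proof of Proposition 1.** Put $F:=(\beta+\mu)(\beta+\lambda+\mu)/(\beta+\lambda)$. Substituting $a$ and $\delta$ into (3), and using $\lambda b=F\eta R$, gives

$$\kappa=\frac{\lambda P_L+F\eta R}{\lambda+F}.$$

So $\kappa<P_L$ if and only if $\eta R<P_L$, that is, $R>R_H$. Next, $v^l=\delta(b+P_L+av^l)$ implies, for every $q$,

$$\delta b+\delta\bigl[q(P_H+av^l)+(1-q)v^l\bigr]-v^l=\delta\bigl[q(P_H-\kappa)-(P_L-\kappa)\bigr]=C(q-\underline q).\tag{8}$$

The left side equals $[1-\delta+\delta q(1-a)]\,(v^h(q)-v^l)$ by (3), which proves (4). ∎

**Proof of Propositions 2 and 3.** *Step 1: Solving (6).* For a bounded continuous function $u$ on $(0,1]$, let

$$(Bu)(\alpha):=\frac{q(\alpha)-\underline q}{\alpha}+\delta\bigl[a\,q_o\,u(\bar\alpha)+(1-q_o)\,u(\underline\alpha)\bigr].$$

The first term equals $(q_o-q_p)-(\underline q-q_p)/\alpha$. By (5), it increases strictly from $-\infty$ to $q_o-\underline q>0$.

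The map $u\mapsto(Bu)^+$ is a $\delta$-contraction of the bounded continuous functions in the supremum norm. It preserves the closed subset of nondecreasing functions, because $\bar\alpha$ and $\underline\alpha$ increase with $\alpha$. Its fixed point $u$ is therefore nonnegative and nondecreasing. Hence $Bu$ is continuous and strictly increasing, tends to $-\infty$ as $\alpha\downarrow0$, and is positive at $1$. It has exactly one zero, $\alpha^*\in(0,1)$.

*Step 2: Returning to (2).* Put $W(\alpha):=\alpha u(\alpha)$, $W(0):=0$, and $J:=v^l+CW$. By (8), with $q=0$ for rejection, the right side of (2) is $v^l+C\max\{\delta aW(\alpha),\ A(\alpha),\ \delta W(\alpha)-\underline q\}$, where

$$A(\alpha):=q(\alpha)-\underline q+\delta\bigl[a\,q(\alpha)W(\bar\alpha)+(1-q(\alpha))W(\underline\alpha)\bigr].$$

Bayes' rule (1) gives $A(\alpha)=\alpha(Bu)(\alpha)$ for $\alpha>0$, and $A(0)=q_p-\underline q<0$. Thus $W=A^+$, and $A(\alpha)$ has the sign of $\alpha-\alpha^*$.

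It follows that none of the three entries exceeds $W(\alpha)$. The low-price entry equals $W(\alpha)$ exactly when $\alpha\le\alpha^*$, the high-price entry exactly when $\alpha\ge\alpha^*$, and the rejection entry never. So $J$ solves (2), with the asserted optimal actions, and $J=v^l$ precisely on $[0,\alpha^*]$. It is the only bounded solution, since the right side of (2) is a $\delta$-contraction.

*Step 3: The remaining assertions.* The function $J=v^l+C\alpha u(\alpha)$ is continuous and nondecreasing on $[0,1]$, because $u$ is bounded, continuous, nonnegative, and nondecreasing. At $\alpha=1$, the equation $u=Bu$ and (4) give $J(1)=v^h(q_o)$.

By (3), $v^h(q_o)$ is a weighted average of $v^h(0)$ and $P_H/(1-a)$. Since $v^h(0)<v^l=\kappa/(1-a)<P_H/(1-a)$, we get $J\le J(1)\le P_H(\beta+\mu)/\beta$.

Finally, the posterior after a sale at $\alpha^*$ exceeds $\alpha^*$, so $W$ is positive there. Hence $A(\alpha^*)=0$ forces $q(\alpha^*)<\underline q$. ∎

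*Remark.* AA state Proposition 2 for their equation (19), which in our notation is

$$J=\max\{v^l,\ \rho J+(1-\rho)h\},\qquad \rho:=\frac{\lambda\mu}{(\beta+\lambda)(\beta+\lambda+\mu)}.$$

Here $h$ is the right side of (2) under the high price. Our solution satisfies $J=\max\{v^l,h\}$, so it solves this equation too. The right side is a contraction with modulus $\rho+(1-\rho)\delta<1$, so $J$ is also its unique continuous solution.

**Proof of Propositions 4 and 5.** Put $s:=c_L/\mu$ and $\sigma:=(c_H-qc_L)/((1-q)\mu)>s$. Define

$$x_n:=P_H(n)+\Delta_n=R-ns+\Delta_n,\qquad y_n:=\Delta_n-f(n)=R-n\sigma+\Delta_n\le x_n.$$

The entries of the maximum in (7) are $qx_n+(1-q)y_n$, $qx_n$, and $0$. So the maximum equals

$$H_n:=qx_n^++(1-q)y_n^+.$$

Pricing low is optimal if $y_n>0$, pricing high if $y_n\le0<x_n$, and rejecting if $x_n\le0$.

We have $0\le v_n\le\lambda R/\beta$ and $v_0>0$, so $x_0=y_0=\beta v_0/\lambda>0$. Thus (7) also holds at $n=0$ with $\Delta_{-1}:=0$. Put $e_n:=\Delta_n-\Delta_{n-1}$. Taking differences in (7) gives

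$$\beta\Delta_n+\mu e_n=\lambda(H_{n+1}-H_n),\qquad n\ge0.\tag{9}$$

Since $x_{n+1}-x_n=e_{n+1}-s$ and $y_{n+1}-y_n=e_{n+1}-\sigma$, we also have

$$H_{n+1}>H_n\quad\Longrightarrow\quad x_{n+1}>0\ \text{ and }\ e_{n+1}>s.\tag{10}$$

*Step 1: $\Delta_n\le0$.* At a first index with $\Delta_n>0$, we would also have $e_n>0$. By (9) and (10), both inequalities pass from $n$ to $n+1$. Then $\Delta_n$ is positive and increasing from that index on, contradicting the boundedness of $v$. In particular, $H_n=0$ for $n\ge\bar n$.

*Step 2: Rejection persists.* Let $m$ be the first index with $x_m\le0$, so that $1\le m\le\bar n$, $H_m=0$, and $e_m<s$. Then $x_m\le 0$ and (9) give

$$\beta P_H(m)\le-\beta\Delta_m\le\mu e_m<\mu s.\tag{11}$$

Suppose that $H_{n+1}>H_n$ for some $n\ge m$. By (10), $e_{n+1}>s$ and $-\Delta_{n+1}<P_H(n+1)<P_H(m)$. Then (9) and (11) give $H_{n+2}>H_{n+1}$. By induction $H$ increases forever, contradicting Step 1.

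Hence $H_n=0$, and so $x_n\le0$, for all $n\ge m$. For these $n$, (9) reads $\mu e_n=-\beta\Delta_n\ge0$. Therefore $\Delta_n\ge\Delta_m$, and (11) gives $e_n<s$.

*Step 3: $e_n<\sigma$ for every $n$.* This holds for $n=0$ by Step 1 and for $n\ge m$ by Step 2. If it fails somewhere, choose $0\le i<j<m$ with

$$e_i<\sigma,\qquad e_{i+1},\dots,e_j\ge\sigma,\qquad e_{j+1}<\sigma.$$

Since $x_i>0$ and $e_{i+1}\ge\sigma$, we have $H_{i+1}-H_i\ge q(\sigma-s)$. Since $e_{j+1}<\sigma$, we have $H_{j+1}-H_j\le q(\sigma-s)$. By (9),

$$\beta\Delta_j+\mu e_j\le\beta\Delta_i+\mu e_i.$$

This is impossible, because $\Delta_j>\Delta_i$ and $e_j>e_i$.

Thus $y_n$ is strictly decreasing, which completes Proposition 4. Since $y_m\le x_m\le0$, we have $1\le n_h\le m=n_r\le\bar n$. The signs of $x_n$ and $y_n$ now give the policy in Proposition 5. ∎

**Proof of Proposition 6.** By the definitions of $\gamma$ and $d$,

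$$e^{-\gamma(1-d)}=\frac{q_p}{q_o},\qquad e^{\gamma(1+d)}=\frac{1-q_p}{1-q_o}.$$

So $\Lambda_k:=e^{-\gamma S_k}$ is the likelihood ratio of the pessimistic to the optimistic scenario after $k$ observations. The strictly convex function $r\mapsto\mathbb E_o[e^{rS_1}]$ equals $1$ at $0$ and at $-\gamma$, so $r_o=-\gamma$.

The posterior odds of the pessimistic scenario are $\Lambda_k(1-\alpha)/\alpha$. Hence $K$ is the number of observations needed to bring the belief to $\alpha^*$ or below. Arrivals at $n=1$ recur almost surely, so $T<\infty$ if and only if $K<\infty$, up to a null set.

Because $\mathbb E_p[\log\Lambda_1]>0$, the strong law of large numbers gives $\mathbb P_p(K<\infty)=1$. Therefore

$$1=\sum_k\mathbb P_p(K=k)=\sum_k\mathbb E_o[\Lambda_k;K=k]=\mathbb P_o(K<\infty)\,\mathbb E_o[\Lambda_K\mid K<\infty].$$

Since $S$ falls by at most $1+d$ in one step, $-L-(1+d)\le S_K\le-L$ on $\{K<\infty\}$. The bounds follow. ∎
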